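# The regularization continuation method with indefinite shifts for linearly constrained optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo and Xiao state that their regularization continuation method (Rcmtr) gives $\liminf\|P\nabla f(x_k)\|=0$ when $f$ is bounded below and has a bounded Hessian on the feasible set. We show that this statement needs a small correction of the time-step rule. The corrected method converges for every continuously differentiable objective that is bounded below. Under the original hypothesis the full limit is zero, and the complexity exponent is exactly 2.

We then lower this exponent by minimizing the method's quadratic model over a disc in the plane of the projected gradient and the regularized Newton direction. Each iteration solves one linear system, possibly indefinite, by an arbitrary solver. No eigenvalue, definiteness test or problem constant is used. If the projected Hessian is $\nu$-Hölder continuous, $0\le\nu\le1$, an $\epsilon$-KKT point is found with $O(\epsilon^{-(2+\nu)/(1+\nu)})$ linear systems in total. For a Lipschitz Hessian this is the optimal order $\epsilon^{-3/2}$, with no logarithmic factor, and the local convergence is quadratic.

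## 1 Introduction

The subject of this paper is the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad Ax=b, \tag{1}$$

where $f$ may be nonconvex and $A\in\mathbb R^{m\times n}$ may have any rank. Let $S_f=\{x:Ax=b\}$, let $\mathcal N$ be the null space of $A$, and let $P$ be the orthogonal projector onto $\mathcal N$. A feasible point is a KKT point exactly when $p(x)=P\nabla f(x)$ vanishes. For feasible iterates $x_k$ we write

$$p_k=p(x_k),\qquad \Delta_f=f(x_0)-\inf_{S_f}f,\qquad K(\epsilon)=\min\{k:\|p_k\|\le\epsilon\}.$$

Continuation methods solve (1) by following a flow to its steady state with an adaptive time step [1, 2]. The method Rcmtr of Luo and Xiao [3] solves at most one linear system per step and never checks whether its matrix is positive definite. Their main theorem states that $\liminf\|p_k\|=0$ if $f\in C^2$ is bounded below and $\|\nabla^2f\|\le M$ on $S_f$. It gives no rate. The method was later extended to nonlinear constraints [4]. For standard descent methods, the same hypothesis gives $K(\epsilon)=o(\epsilon^{-2})$ [5], and trust-region bounds are known when the Hessian grows at most linearly with the gradient [6].

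With a Lipschitz Hessian the optimal order is $\epsilon^{-3/2}$ [7]. For convex problems, regularized Newton steps alone are known to match the rate of cubic regularization [8, 9]. For nonconvex problems, the methods known to us that beat $\epsilon^{-2}$ with Newton-type steps all need more than the solution of a linear system:

| Method | Iterations | Needed besides a linear solve |
|---|---|---|
| Positive definite shifts [10] | $\epsilon^{-2}$ | the smallest eigenvalue |
| Regularized models and trust regions [11–14] | $\epsilon^{-3/2}$ | a nonlinear subproblem |
| Gratton, Jerad and Toint [15] | $\epsilon^{-3/2}\log(1/\epsilon)$ | an eigenpair at some iterations |
| Bergou, Diouane and Gratton [16] | $\epsilon^{-3/2}$ | a cubic subproblem if the direction is nearly orthogonal to the gradient |
| Birgin and Martínez [17] | $\epsilon^{-3/2}$ | symmetric factors, whose conditioning enters the bound |
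| Newton-CG and Newton-MR [18–21] | $\epsilon^{-3/2}$ | curvature tests inside a prescribed Krylov solver |

The distinction matters for (1). Its Newton equations form a saddle-point system, and many solvers for such systems do not report inertia [22].

We improve the theorem of [3] in two stages.

First, we settle the behaviour of Rcmtr itself. As printed, it can stall at a non-KKT point (Example 1). After a one-line correction it needs no second derivatives for convergence. Under the hypothesis of [3] it gives $\|p_k\|\to0$ and $K(\epsilon)=O(\epsilon^{-2})$ (Theorem 1). The exponent 2 cannot be lowered, however smooth $f$ is (Example 2).

Second, and this is the main result, we modify the step so that the optimal order is attained with one linear system per iteration (Theorem 3 and Corollary 1). The only other linear algebra is one matrix–vector product and a problem in two variables. The exponent $3/2$ is classical. To our knowledge, it has not been obtained before from an arbitrary linear solver without a spectral fallback. The modified method also converges without a Hessian bound (Theorem 2) and is locally superlinear (Theorem 4).

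Section 2 describes the two methods and Section 3 analyses them. Section 4 works out the two examples, and Section 5 concludes.

## 2 The regularization continuation method with indefinite shifts

Throughout, $x_0\in S_f$ and norms are Euclidean. A run stops only if $p_k=0$. Statements about limits refer to infinite runs.

### 2.1 The regularization continuation method

We recall Rcmtr [3, Algorithm 1]. Its constants are $\eta_a=\theta=10^{-6}$, $\eta_m=10^{-10}$, $\sigma_0=10^{-4}$ and $\Delta t_0=10^{-2}$. With $\alpha_k=\Delta t_k/(1+\Delta t_k)$, it computes

$$B_kd_k=-p_k,\qquad s_k=\alpha_kd_k,\qquad m_k=-\Big(1-\frac{\alpha_k}2\Big)p_k^Ts_k,\qquad \rho_k=\frac{f(x_k)-f(x_k+s_k)}{m_k}.$$

The step is accepted when

$$\rho_k\ge\eta_a\quad\text{and}\quad m_k\ge\eta_m\|p_k\|\|s_k\|. \tag{2}$$

The next time step is

$$\Delta t_{k+1}=\begin{cases}2\Delta t_k,&|1-\rho_k|\le1/4,\\ \Delta t_k,&1/4<|1-\rho_k|<3/4,\\ \Delta t_k/2,&\text{otherwise.}\end{cases} \tag{3}$$

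In the *well-posed phase*, let $s$ be the last accepted step and $y$ the corresponding change of $p$. Then

$$B_k=I-\frac{ss^T}{s^Ts}+\frac{yy^T}{y^Ty}\ \text{ if } |s^Ty|>\theta\|s\|^2,\qquad B_k=I\ \text{ otherwise.} \tag{4}$$

This matrix is positive definite and $\|B_k\|\le2$ [3, Lemma 2].

The *ill-posed phase* starts at the first $k$ with $\Delta t_k<10^{-3}$ and is never left. It stores a matrix $H_k$, initially $I$, and proceeds as follows.

- After a rejected step, $H_k$ is kept and $B_k=(\sigma_0/\Delta t_k)I+H_k$.
- After an accepted step with $|1-\rho_{k-1}|>1/4$, $H_k$ becomes the matrix with columns $(p(x_k+\zeta Pe_i)-p_k)/\zeta$, where $\zeta=10^{-6}$. Again $B_k=(\sigma_0/\Delta t_k)I+H_k$.
- After any other step, $B_k=B_{k-1}$.

In both phases $B_k\mathcal N\subset\mathcal N$, so the iterates stay feasible.

Rule (3) ignores the second test in (2), and so it may enlarge $\Delta t_k$ after a rejection. By *corrected Rcmtr* we mean the method in which every rejection halves $\Delta t_k$ and (3) is applied only to accepted steps. A singular $B_k$, or $m_k=0$, counts as a rejection. Halving after every rejection is also the rule of the later paper [4, eq. (29)].

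### 2.2 The plane step

For the new method, let $r_k>0$ be a radius and put

$$\pi_k=\min_{j\le k}\|p_j\|,\qquad \mu_k=\frac{\pi_k}{4r_k}. \tag{5}$$

Let $G(x)=PG(x)P$ be a symmetric matrix, either $P\nabla^2f(x)P$ or an approximation to it. A *Newton iteration* uses

$$B_k=\mu_kI+G(x_k). \tag{6}$$

Then $B_kd=-p_k$ is the linearly implicit Euler step for $\dot x=-p(x)$ with time step $1/\mu_k$. For the exact Hessian it is equivalent to

$$\begin{bmatrix}\mu_kI+\nabla^2f(x_k)&A^T\\A&0\end{bmatrix}\begin{bmatrix}d\\\lambda\end{bmatrix}=-\begin{bmatrix}\nabla f(x_k)\\0\end{bmatrix}.$$

We make no attempt to render $B_k$ positive definite. The construction below applies to any symmetric $B_k$ with $B_k\mathcal N\subset\mathcal N$.

The linear solver returns $d_k\in\mathcal N$ whose residual $e_k=B_kd_k+p_k$ satisfies

$$\|e_k\|\le\frac{\mu_k}8\min\{\|d_k\|,r_k\}. \tag{7}$$

An exact solution qualifies. If $B_k$ is singular on $\mathcal N$, the solver may instead return a nonzero null vector $d_k\in\mathcal N$, and we then set $e_k=0$. In both cases $\|e_k\|\le\pi_k/32$. Define

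$$\tilde p_k=p_k-e_k,\qquad q_k(s)=\tilde p_k^Ts+\tfrac12s^TB_ks,\qquad V_k=\operatorname{span}\{\tilde p_k,d_k\}.$$

The trial step is

$$s_k\in\arg\min\{q_k(s):s\in V_k,\ \|s\|\le r_k\}, \tag{8}$$

chosen with $\|s_k\|=r_k$ whenever such a minimizer exists. Since $B_kd_k$ is known, forming (8) needs only the product $B_k\tilde p_k$.

Minimization over such a plane goes back to Byrd, Schnabel and Shultz [23], who use eigenvalue estimates to make the shifted matrix positive definite. The next lemma is the reason we can omit that safeguard.

**Lemma 1.** *The step (8) has the following properties.*

1. *Either $\|s_k\|=r_k$ (a boundary step), or $s_k=d_k$ and $B_ks_k=e_k-p_k$ (an interior step).*
2. $\|e_k\|\le\mu_k\|s_k\|/8$.
3. $-q_k(s_k)\ge\frac12\|\tilde p_k\|\min\{r_k,\|\tilde p_k\|/\|B_k\|\}>0$.

**Proof.** Suppose $\|s_k\|<r_k$, so that no minimizer lies on the boundary. Then $s_k$ is a stationary point of $q_k$ on $V_k$, and $v^TB_kv\ge0$ for all $v\in V_k$.

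If $v^TB_kv=0$ for some nonzero $v\in V_k$, then $q_k$ is constant on the line $s_k+\mathbb Rv$. This line meets the boundary, which is a contradiction. Hence $q_k$ is strictly convex on $V_k$.

In particular, $d_k$ is not a nonzero null vector of $B_k$. Therefore $B_kd_k+\tilde p_k=0$, and $d_k$ is also a stationary point of $q_k$ on $V_k$. Uniqueness gives $s_k=d_k$, which proves part 1.

Part 1 gives $\min\{\|d_k\|,r_k\}\le\|s_k\|$, so part 2 follows from (7). For part 3, evaluate $q_k$ at $-t\tilde p_k/\|\tilde p_k\|$ with $t=\min\{r_k,\|\tilde p_k\|/\|B_k\|\}$, reading $t=r_k$ if $B_k=0$. ∎

### 2.3 The adaptive step control

The predicted reduction is

$$\mathrm{Pred}_k=-q_k(s_k)+\frac{\mu_k}2\|s_k\|^2\ \ge\ \frac{\mu_k}2\|s_k\|^2. \tag{9}$$

Iteration $k$ is *successful* if both of the following hold:

$$f(x_k)-f(x_k+s_k)\ge\tfrac12\mathrm{Pred}_k, \tag{10}$$

$$\|s_k\|=r_k\quad\text{or}\quad\|p(x_k+s_k)\|\le\tfrac12\pi_k. \tag{11}$$

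A success doubles $r_k$, and an unsuccessful Newton iteration halves it.

**Remark 1.** Several ingredients are borrowed. A success multiplies the time step by $2\pi_k/\pi_{k+1}$, a form of the switched evolution relaxation rule discussed in [2]. Shifts tied to the gradient norm appear in [8–10], and the smallest gradient norm seen so far is used in [13, 20]. The alternative between a small new gradient and a large decrease underlies the analyses in [15, 18].

### 2.4 The switching preconditioned technique

As in [3], cheap matrices may be used for as long as they succeed. A *preconditioned iteration* uses any symmetric $B_k$ with $B_k\mathcal N\subset\mathcal N$. Examples are (4) and an earlier $B_j$ whose factorization is stored.

> **Algorithm 1.** Choose $x_0\in S_f$ and $r_0>0$. For $k=0,1,\dots$:
>
> 1. Stop if $p_k=0$. Otherwise compute $\pi_k$ and $\mu_k$ from (5).
> 2. If the previous iteration was unsuccessful, make a Newton iteration. Otherwise make either kind of iteration.
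> 3. Call the linear solver once to obtain $d_k$, and compute $s_k$ from (8).
> 4. If (10) and (11) hold, set $x_{k+1}=x_k+s_k$ and $r_{k+1}=2r_k$.
> 5. Otherwise set $x_{k+1}=x_k$. Set $r_{k+1}=r_k/2$ after a Newton iteration and $r_{k+1}=r_k$ after a preconditioned one.

Since $V_k\subset\mathcal N$, every iterate is feasible and no correction step is needed.

## 3 Algorithm Analysis

The first assumption is in force throughout this section.

**Assumption 1.** The function $f$ is continuously differentiable and bounded below on $S_f$.

The second is the hypothesis of [3], and is used only where stated.

**Assumption 2.** The function $f$ is $C^2$, and $\|\nabla^2f(x)\|\le M$ on $S_f$ for some $M>0$.

We begin with a classical trust-region argument (see [24, Chapter 4]), which serves both methods.

**Lemma 2.** *Let $p$ be uniformly continuous on $S_f$ and let $\liminf\|p_k\|=0$. Suppose that, for some $c>0$ and all $k$,*

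$$f(x_k)-f(x_{k+1})\ge c\|p_k\|\min\{\|x_{k+1}-x_k\|,\|p_k\|\}.$$

*Then $\|p_k\|\to0$.*

**Proof.** Given $\epsilon>0$, choose $\delta>0$ so that $\|x-y\|\le\delta$ implies $\|p(x)-p(y)\|\le\epsilon$. Suppose $\|p_k\|>2\epsilon$, and let $l>k$ be the first index with $\|p_l\|<\epsilon$. Then $\|x_l-x_k\|>\delta$, so

$$f(x_k)-f(x_l)\ge c\epsilon\sum_{j=k}^{l-1}\min\{\|x_{j+1}-x_j\|,\epsilon\}\ge c\epsilon\min\{\delta,\epsilon\}.$$

Since $f(x_k)$ converges, this happens for only finitely many $k$. ∎

### 3.1 Convergence of corrected Rcmtr

**Lemma 3.** *In corrected Rcmtr, suppose that $\|H_k\|\le h$ for all $k$, where $h\ge1$. If $\Delta t_k\le\sigma_0/(2h)$, then $B_k$ is nonsingular and*

$$m_k\ge\tfrac16\|p_k\|\|s_k\|,\qquad \|s_k\|\le\frac{\Delta t_k}h\|p_k\|,\qquad |1-\rho_k|\le\Delta t_k+6\max_{0\le t\le1}\frac{\|p(x_k+ts_k)-p_k\|}{\|p_k\|}.$$

**Proof.** Since $\Delta t_k<10^{-3}$, the method is in the ill-posed phase. The matrix $B$ is rebuilt on entry to that phase, and is retained only when the time step doubles. Thus $B_k=\sigma I+H_k$, where $\sigma=\sigma_0/\Delta t_j$ for some $j\le k$ with $\Delta t_j\le\Delta t_k$. Hence $\sigma\ge2h$ and $B_k$ is nonsingular.

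We have $(\sigma-h)\|d_k\|\le\|p_k\|\le(\sigma+h)\|d_k\|$. Whether or not $H_k$ is symmetric,

$$-p_k^Td_k\ge(\sigma-h)\|d_k\|^2\ge\frac{\sigma-h}{\sigma+h}\|p_k\|\|d_k\|\ge\tfrac13\|p_k\|\|d_k\|.$$

These inequalities give the first two estimates. The third follows from the first and

$$\rho_k-1=\frac{\alpha_k}{2-\alpha_k}-\frac1{m_k}\int_0^1(p(x_k+ts_k)-p_k)^Ts_k\,dt.\qquad∎$$

**Theorem 1.** *Corrected Rcmtr has the following properties.*

1. $\liminf(1+\|x_k\|)\|p_k\|=0$.
2. *If $p$ is uniformly continuous on $S_f$, then $\|p_k\|\to0$.*
3. *Under Assumption 2, $\|p_k\|\to0$ and, with $h=\max\{1,\sqrt nM\}$,*

$$K(\epsilon)\le\frac{80h^2\Delta_f}{\eta_a\eta_m\sigma_0\,\epsilon^2}+\log_2(400h).$$

**Proof.** By (2), every accepted step satisfies

$$f(x_k)-f(x_{k+1})\ge\eta_a\eta_m\|p_k\|\|s_k\|. \tag{12}$$

If $\|H_k\|\le h$ and $\Delta t_k\ge\tau$ for all $k$, where $\tau\le1$, then $\alpha_k\ge\tau/2$ and $\|B_k\|\le\max\{2,\sigma_0/\tau+h\}$. In that case (12) gives

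$$f(x_k)-f(x_{k+1})\ge\frac{\eta_a\eta_m\tau}{2\max\{2,\sigma_0/\tau+h\}}\|p_k\|^2. \tag{13}$$

*Part 1.* Suppose that $(1+\|x_k\|)\|p_k\|\ge\epsilon>0$ for all $k$. By (12), the numbers $a_k=\|x_{k+1}-x_k\|/(1+\|x_k\|)$ are summable. Since $1+\|x_{k+1}\|\le(1+a_k)(1+\|x_k\|)$, the iterates are bounded. Hence the $H_k$ are bounded, and $\|p_k\|$ lies between two positive constants.

The map $p$ is uniformly continuous on bounded subsets of $S_f$. By Lemma 3, there is therefore a $\delta>0$ such that every step with $\Delta t_k\le\delta$ is accepted and doubles the time step. Thus $\Delta t_k\ge\tau=\min\{\Delta t_0,\delta/2\}$ for all $k$. Every rejection halves the time step, so infinitely many steps are accepted. Then (13) contradicts Assumption 1.

*Part 2.* Combine part 1, (12) and Lemma 2.

*Part 3.* Now $p$ is $M$-Lipschitz on $S_f$, so part 2 applies. Each column of a difference matrix has norm at most $M$, so $\|H_k\|\le h$. Lemma 3 gives $|1-\rho_k|\le7\Delta t_k<1/4$ whenever $\Delta t_k\le\sigma_0/(2h)$. We may thus take $\tau=\sigma_0/(4h)$.

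By (13), at most $40h^2\Delta_f/(\eta_a\eta_m\sigma_0\epsilon^2)$ steps are accepted while $\|p_k\|>\epsilon$. The rejections exceed the acceptances by at most $\log_2(\Delta t_0/\tau)=\log_2(400h)$. ∎

### 3.2 Global convergence of Algorithm 1

From here on, all quantities refer to Algorithm 1. At a Newton iteration put

$$E_k(s)=p(x_k+s)-p_k-G(x_k)s.$$

By (6) and (9), $\mathrm{Pred}_k=-\tilde p_k^Ts_k-\frac12s_k^TG(x_k)s_k$. Therefore

$$f(x_k)-f(x_k+s_k)-\mathrm{Pred}_k=-e_k^Ts_k-\int_0^1E_k(ts_k)^Ts_k\,dt. \tag{14}$$

**Lemma 4.** *At an iteration of either kind, a successful boundary step decreases $f$ by at least $\pi_kr_k/16$, and a successful interior step gives $\pi_{k+1}\le\pi_k/2$.*

**Proof.** For a boundary step, (9) and (10) give a decrease of at least $\mu_kr_k^2/4=\pi_kr_k/16$. The second claim is (11). ∎

**Lemma 5.** *Suppose that a Newton iteration satisfies $\|E_k(ts_k)\|\le wt\|s_k\|$ for $0\le t\le1$. Then*

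$$|f(x_k)-f(x_k+s_k)-\mathrm{Pred}_k|\le\Big(\frac{\mu_k}8+\frac w2\Big)\|s_k\|^2. \tag{15}$$

*If the step is interior, then also*

$$\|p(x_k+s_k)\|\le\Big(\frac98\mu_k+w\Big)\|s_k\|. \tag{16}$$

*In particular, the iteration is successful if $w\le\mu_k/4$.*

**Proof.** Estimate (15) follows from (14) and Lemma 1(2). For an interior step, Lemma 1(1) gives

$$p(x_k+s_k)=e_k-\mu_ks_k+E_k(s_k),$$

and (16) follows.

Now let $w\le\mu_k/4$. The right side of (15) is at most $\mu_k\|s_k\|^2/4\le\mathrm{Pred}_k/2$, so (10) holds. The right side of (16) is at most $\frac{11}8\mu_kr_k=\frac{11}{32}\pi_k$, so (11) holds. ∎

**Theorem 2.** *Suppose that $G$ is bounded on bounded subsets of $S_f$. Then Algorithm 1 gives $\liminf\|p_k\|=0$.*

*If, in addition, $p$ is uniformly continuous on $S_f$ and $\|B_k\|\le\mu_k+h$ for some $h\ge1$ and all $k$, then $\|p_k\|\to0$.*

**Proof.** Suppose that $\pi_k\ge\epsilon>0$ for all $k$. By Lemma 4, there are finitely many successful interior steps, and the radii of the successful boundary steps are summable. Hence $\{x_k\}$ is bounded, and $\|G(x_k)\|\le C$ for some $C$.

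We claim that $r_k\to0$. If there are infinitely many successes, then $r_k\le2r_j$, where $j$ is the last success before $k$, and these $r_j$ tend to zero. Otherwise all late iterations are unsuccessful Newton iterations, and each halves the radius. This proves the claim. It follows that infinitely many Newton iterations are unsuccessful.

Consider a Newton iteration with $k$ large. An interior step would give

$$\pi_k\le\|p_k\|\le\|e_k\|+(\mu_k+C)r_k\le\tfrac9{32}\pi_k+Cr_k,$$

which is false for small $r_k$. So the step is a boundary step, and $\mathrm{Pred}_k\ge\pi_kr_k/8$.

By uniform continuity of $p$ on bounded sets, $\max_{0\le t\le1}\|E_k(ts_k)\|\le\epsilon/32$ for large $k$. The right side of (14) then has absolute value at most $\pi_kr_k/16\le\mathrm{Pred}_k/2$. Thus all late Newton iterations are successful, a contradiction. Hence $\pi_k\to0$, which proves the first claim.

For the second claim, note that $\|\tilde p_k\|\ge\|p_k\|/2\ge2\mu_kr_k$. Consequently

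$$\frac{\|\tilde p_k\|}{\mu_k+h}\ge\min\Big\{r_k,\frac{\|p_k\|}{4h}\Big\}.$$

By (10) and Lemma 1(3), each success decreases $f$ by at least $\frac18\|p_k\|\min\{\|s_k\|,\|p_k\|/(4h)\}$. Lemma 2 now applies. ∎

### 3.3 Complexity of Algorithm 1

**Assumption 3.** There is a nondecreasing function $\omega:(0,\infty)\to[0,\infty]$ such that

$$\|p(x+s)-p(x)-G(x)s\|\le\omega(\|s\|)\|s\|$$

for all nonzero $s\in\mathcal N$ and all $x\in S_f$ with $f(x)\le f(x_0)$.

The algorithm does not know $\omega$, and no bound on $\|G\|$ is assumed.

**Theorem 3.** *Let Assumption 3 hold. Let $0<\epsilon<\|p_0\|$, and let $R>0$ satisfy $R\,\omega(R)\le\epsilon/16$. Then, whatever matrices are used in the preconditioned iterations,*

$$K(\epsilon)\le\frac{96\,\Delta_f}{\epsilon R}+3\log_2\frac{\|p_0\|}\epsilon+3\Big|\log_2\frac{r_0}R\Big|+5. \tag{17}$$

*The same number bounds the linear systems solved before an $\epsilon$-KKT point is reached.*

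**Proof.** Take a finite $N\le K(\epsilon)$ and consider the iterations $k<N$. For these, $\pi_k>\epsilon$. If $r_k\le R$, then

$$\omega(r_k)\le\frac{\epsilon}{16R}\le\frac{\pi_k}{16r_k}=\frac{\mu_k}4.$$

By Lemma 5, a Newton iteration with $r_k\le R$ is successful. So the radius is halved only when it exceeds $R$. Once it exceeds $R/2$ it stays above $R/2$, and in all cases $r_N\ge\min\{r_0,R/2\}$.

Write $\log_2^+t=\max\{0,\log_2t\}$. Every success belongs to at least one of three classes.

- *Successes with $r_k\le R/2$.* These precede every halving, and each doubles the radius. There are at most $\log_2^+(R/r_0)$ of them.
- *Interior successes.* Each at least halves $\pi_k$. There are at most $1+\log_2(\|p_0\|/\epsilon)$ of them.
- *Boundary successes with $r_k>R/2$.* By Lemma 4, each decreases $f$ by more than $\epsilon R/32$. There are at most $32\Delta_f/(\epsilon R)$ of them.

Let $S$ count all successes, $U$ the unsuccessful Newton iterations, and $W$ the unsuccessful preconditioned iterations. From $r_N=2^{S-U}r_0$ we obtain $U\le S+1+\log_2^+(r_0/R)$. A preconditioned iteration is either the first iteration or follows a success, so $W\le S+1$. Hence

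$$N=S+U+W\le3S+2+\log_2^+(r_0/R). \tag{18}$$

Inserting the three bounds shows that $N$ is at most the right side of (17). Since $N\le K(\epsilon)$ was arbitrary, the theorem follows. ∎

**Corollary 1.** *Let $f\in C^2$ and $G=P\nabla^2fP$. Suppose that, for some $\nu\in[0,1]$ and $L>0$,*

$$\|G(x)-G(y)\|\le L\|x-y\|^\nu\qquad(x,y\in S_f). \tag{19}$$

1. *We have*

$$K(\epsilon)\le96\,(16L)^{\frac1{1+\nu}}\,\Delta_f\,\epsilon^{-\frac{2+\nu}{1+\nu}}+O\Big(\log\frac1\epsilon\Big),$$

*where the last term is the explicit remainder in (17). For each fixed run, $K(\epsilon)=o(\epsilon^{-(2+\nu)/(1+\nu)})$.*

2. *Under Assumption 2, part 1 holds with $\nu=0$ and $L=2M$. If every preconditioned iteration uses (4) or an earlier $B_j$, then also $\|p_k\|\to0$.*

3. *If $f$ is convex on $S_f$ and its initial feasible level set has diameter $D<\infty$, then*

$$K(\epsilon)=O\big(D(L/\epsilon)^{1/(1+\nu)}+\log(1/\epsilon)\big).$$

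**Proof.** *Part 1.* Assumption 3 holds with $\omega(r)=Lr^\nu$. Put $R(t)=(t/(16L))^{1/(1+\nu)}$ and apply Theorem 3 with $R=R(\epsilon)$.

For the second claim we use a tail argument in the spirit of [5]. The count in Theorem 3 can start at any iteration $j$, with $r_j$, $\pi_j$ and $f(x_j)-\lim_kf(x_k)$ in place of $r_0$, $\|p_0\|$ and $\Delta_f$. Hence

$$\limsup_{\epsilon\to0}\epsilon^{\frac{2+\nu}{1+\nu}}K(\epsilon)\le96(16L)^{\frac1{1+\nu}}\Big(f(x_j)-\lim_kf(x_k)\Big).$$

Now let $j\to\infty$.

*Part 2.* The first claim is immediate. The shift increases only after an unsuccessful Newton iteration, when it doubles. By Lemma 5 with $w=2M$, such an iteration has $\mu_k<8M$. Thus $\mu_k\le\max\{\mu_0,16M\}$ for all $k$. The matrices $B_k$ are therefore bounded, and Theorem 2 applies.

*Part 3.* The radius is halved only when $r_k>R(\pi_k)$, and $R(\pi_k)$ is nonincreasing in $k$. So the inequality $r_k>R(\pi_k)/2$ persists once it holds. At most $\log_2^+(R(\pi_0)/r_0)$ successes occur before then.

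Convexity and monotonicity of $f(x_k)$ give $f(x_k)-\inf_{S_f}f\le D\pi_k$. Each later boundary success with $t<\pi_k\le2t$ decreases $f$ by more than $tR(t)/32$, so there are at most $64D/R(t)$ of them. Summing over $t=2^j\epsilon$, $j\ge0$, gives $O(D/R(\epsilon))$. Add the interior successes and use (18). ∎

**Remark 2 (optimality).** Carmon, Duchi, Hinder and Sidford [7] prove the following for $j=1,2$. Every deterministic method, even one that sees all derivatives, needs $\Omega(L_j^{1/j}\Delta\,\epsilon^{-(j+1)/j})$ evaluation points on some smooth function, in sufficiently high dimension, with $L_j$-Lipschitz $j$th derivative and initial gap at most $\Delta$. Unconstrained problems are instances of (1). So the leading terms $M\Delta_f\epsilon^{-2}$ and $L^{1/2}\Delta_f\epsilon^{-3/2}$ in Corollary 1 are optimal up to absolute constants.

**Remark 3 (inexact Hessians).** Suppose that $P\nabla^2fP$ satisfies (19) and that $G$ is within $\delta$ of it. Then Assumption 3 holds with $\omega(r)=\delta+Lr^\nu$. Theorem 3 applies with

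$$R=\min\big\{\epsilon/(32\delta),\ (\epsilon/(32L))^{1/(1+\nu)}\big\}.$$

For the symmetric part of $PHP$, where $H$ is the difference matrix of Section 2.1, one may take $\delta=\sqrt nL\zeta^\nu$.

### 3.4 Local convergence of Algorithm 1

**Theorem 4.** *Let $f\in C^2$ and $G=P\nabla^2fP$, and let all late iterations be Newton iterations. Suppose that $\{x_k\}$ has an accumulation point $x^*$ such that $p(x^*)=0$ and $G(x^*)$ is positive definite on $\mathcal N$.*

*Then $x_k\to x^*$ Q-superlinearly, and $x_{k+1}=x_k+d_k$ for all large $k$. If (19) holds near $x^*$ with $\nu>0$, the Q-order is at least $1+\nu$.*

**Proof.** Choose a ball $\mathcal U\subset S_f$ about $x^*$ and constants $0<\lambda\le\Lambda$ such that $\lambda I\preceq G(x)\preceq\Lambda I$ on $\mathcal N$ for $x\in\mathcal U$. On $\mathcal U$,

$$\lambda\|x-x^*\|\le\|p(x)\|\le\Lambda\|x-x^*\|,\qquad \frac\lambda2\|x-x^*\|^2\le f(x)-f(x^*)\le\frac\Lambda2\|x-x^*\|^2. \tag{20}$$

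Let $k$ be large and $x_k\in\mathcal U$. Then $s_k$ minimizes a strongly convex quadratic over a convex set containing $0$. Thus

$$\tfrac12(\lambda+\mu_k)\|s_k\|^2\le-q_k(s_k)\le\|\tilde p_k\|\|s_k\|,\qquad\text{so}\qquad\|s_k\|\le\frac3\lambda\|p_k\|. \tag{21}$$

Since $f(x_k)\downarrow f(x^*)$, (20) and (21) show that $x_k\in\mathcal U$ implies $x_{k+1}\in\mathcal U$ for large $k$. Hence the iterates eventually stay in $\mathcal U$, and (20) gives $x_k\to x^*$. It follows that

$$w_k=\max_{0\le t\le1}\|G(x_k+ts_k)-G(x_k)\|\to0.$$

By (9) and (21), $\mathrm{Pred}_k\ge(\lambda/2+\mu_k)\|s_k\|^2$. Comparing this with (15), we see that (10) holds for large $k$.

The index $j\le k$ that attains $\pi_k$ tends to infinity with $k$. Since $f(x_k)\le f(x_j)$, (20) gives $\|p_k\|\le(\Lambda/\lambda)^{3/2}\pi_k$ for large $k$. For an interior step, (16) and (21) then give

$$\|p(x_k+s_k)\|\le\tfrac9{32}\pi_k+\frac{3w_k}\lambda\|p_k\|\le\tfrac12\pi_k.$$

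So all late iterations are successful. Therefore $r_k\to\infty$, the steps are eventually interior, and $\mu_k\le\|p_k\|$ for large $k$. By (16) and (21),

$$\|p_{k+1}\|\le\frac3\lambda\Big(\frac98\|p_k\|+w_k\Big)\|p_k\|.$$

Together with (20), this proves superlinear convergence. Under (19), $w_k\le L\|s_k\|^\nu=O(\|p_k\|^\nu)$, which gives the stated order. ∎

## 4 Test Problems

Both problems below are analysed in exact arithmetic. We report no timing experiments.

**Example 1 (the correction is necessary).** Let $a=2000$, and let $\chi$ be a smooth, compactly supported function equal to 1 on $[-1,1]$. Consider

$$\min\ -\frac a2t^2\chi(t)\quad\text{over }(t,u)\in\mathbb R^2\text{ with }u=0,\qquad t_0=10^{-4}.$$

Assumptions 1 and 2 hold. We run Rcmtr with the uncorrected rule (3).

In the well-posed phase $s$ and $y$ are parallel, so $B_k=I$. Therefore

$$t_{k+1}=(1+a\alpha_k)t_k,\qquad\rho_k=\frac{1+a\alpha_k/2}{1-\alpha_k/2}.$$

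For $k=0,1,2,3$ we get $\alpha_k=\frac1{101},\frac1{201},\frac1{401},\frac1{801}$ and $\rho_k>2$. Each step is accepted and halves the time step. Thus $0.47<t_4<0.48$ and $\Delta t_4=1/1600$.

The ill-posed phase now begins, and the difference matrix is exactly $\operatorname{diag}(-a,0)$. Put $\sigma=\sigma_0/\Delta t_k$ and $\beta=a/(a-\sigma)$. Whenever $\Delta t_k\ge1/1600$, we have $0<\sigma\le0.16$ and $1<\beta<1+10^{-4}$. The trial point from $t_4$ is $(1-\alpha_k\beta)t_4\in[-1,1]$, and

$$m_k=-\Big(1-\frac{\alpha_k}2\Big)a\alpha_k\beta t_4^2<0,\qquad|1-\rho_k|=\frac{\alpha_k(\beta-1)}{2-\alpha_k}<10^{-4}.$$

The step fails (2), yet (3) doubles the time step. By induction this repeats forever, so $\|p_k\|=at_4>940$ for all $k\ge4$.

Theorem 1 of [3] is therefore false for the algorithm as printed. Its proof assumes that an unending run of rejections drives $\Delta t_k$ to zero.

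**Example 2 (the exponent 2 is sharp).** Let $0<a<1$ and $\kappa=\theta/(a(a+1))$. Let $\varphi\ge0$ be smooth, with $\varphi(t)=0$ for $t\le0$ and $\varphi(t)=t^{-a}$ for $t\ge1$. Consider

$$\min\ \kappa\varphi(t)+\cos u\quad\text{over }(t,u,v)\in\mathbb R^3\text{ with }v=0,\qquad x_0=(1,0,0).$$

This objective and all its derivatives are bounded. We show that, for some $c>0$,

$$1+K(\epsilon)\ge c\,\epsilon^{-(2+a)/(1+a)} \tag{22}$$

for each of the following methods:

- Rcmtr, corrected or not;
- every method with steps $-\alpha_k(\sigma_kI+P\nabla^2f(x_k)P)^{-1}p_k$, where $0\le\alpha_k\le1$ and the shifted matrix is positive definite on $\mathcal N$.

It suffices to prove that $x_k=(t_k,0,0)$ with

$$0\le t_{k+1}-t_k\le\|p_k\|=\kappa a\,t_k^{-1-a}. \tag{23}$$

Indeed, (23) gives $t_{k+1}\le2t_k$, so $t_{k+1}^{2+a}-t_k^{2+a}$ is bounded by the mean value theorem. Hence $\|p_k\|\ge c'(1+k)^{-(1+a)/(2+a)}$ for some $c'>0$, which implies (22).

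For the second class, the projected Hessian at $(t,0,0)$ is $\operatorname{diag}(\kappa\varphi''(t),-1)$ on $\mathcal N$. Positive definiteness forces $\sigma_k>1$. Since $\varphi''>0$ on $[1,\infty)$, (23) follows.

For Rcmtr, $0<\kappa\varphi''\le\theta$ on $[1,\infty)$, so (4) always gives $B_k=I$. Taylor's formula yields

$$\rho_k-1=(1-\xi_k)\frac{\Delta t_k}{2+\Delta t_k},\qquad0\le\xi_k\le\theta.$$

Every step is accepted. The time step doubles from $0.01$ to $1.28$ and then stays constant. Thus the ill-posed phase never starts, and (23) holds.

The exponent in (22) tends to 2 as $a\to0$. On the same problems, Corollary 1 gives $K(\epsilon)=o(\epsilon^{-3/2})$ for Algorithm 1.

## 5 Conclusions

Once every rejection reduces the time step, Rcmtr converges under continuous differentiability and a lower bound alone. Under the original bounded-Hessian hypothesis, its projected gradients tend to zero and its complexity exponent is exactly 2. Making the shifted Hessian positive definite does not by itself lower that exponent.

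Allowing the shift to be indefinite, and minimizing the model over a plane, does lower it. The resulting method attains the optimal nonconvex complexity with one linear system per iteration, adapts to the unknown smoothness, and remains feasible.

The guarantees are first-order, so convergence to a saddle point is not excluded. When Hessians are formed by differences, the lazy methods of [25, 26] have better bounds on gradient evaluations, although they use spectral decompositions or trust-region subproblems. We leave open whether their bounds can be matched with plain linear solves.
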